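\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Vad}{V^{\mathrm{ad}}_n}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\allowdisplaybreaks

\begin{document}
\title{On Estimation of Discrete Distributions from\\ Arbitrary Incomplete Samples under $f$-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating a probability mass function (pmf) on $k$ symbols from $n$ samples, each seen through a known channel, such as one that deletes some variables. The risk is minimax over the whole simplex. The loss is any $f$-divergence between squared Hellinger and $\chi^2$, including the KL and Le Cam divergences. Earlier semi-supervised results for these losses cover one missing variable, a fixed alphabet and probabilities bounded away from zero. We show that for arbitrary channels the risk lies between $cV/\sqrt{\log 2k}$ and $CV$, where $V$ is an explicit truncated Cram\'er--Rao bound. This holds whenever $V\le1/\sqrt{\log 2k}$ and each channel receives at least about $2\log_2\log_2 n$ samples. The logarithmic factor is necessary for Hellinger loss. For every pattern of missing variables we evaluate $V$ in this range up to a constant factor. When the channels are chosen adaptively, an analogous quantity $V^{\mathrm{ad}}$ governs the risk. If it is at most one, $B$ batches achieve risk $O((V^{\mathrm{ad}})^{1-2^{-B}})$, and this exponent is optimal for every $B$.
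\end{abstract}

\section{Introduction}
Minimax estimation of a pmf from complete samples is well understood. The first-order risk is known for KL divergence \cite{BS}, for $l_1$ and $\chi^2$ loss \cite{HJW,KOPS}, and for smooth $f$-divergences when the probabilities are bounded away from zero \cite{KOPS}.

In many datasets most samples are incomplete. Erol, Sula and Zheng \cite{ESZ} introduced the minimax problem with $m$ samples of a pair $(X,Y)$ and a much larger number of samples of $X$. Erol and Zheng \cite{EZ} treated it under $f$-divergences, for fixed alphabets and probabilities bounded away from zero. Their estimator composes a marginal estimate with a conditional one, which is possible because the two observation patterns are nested. This leaves open what incomplete samples are worth when the patterns are not nested, the labels are coarse or noisy, the alphabet is large, or some symbols are rare.

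Results for general observation schemes concern other targets or other losses. Berrett \cite{Ber} finds the efficient variance for a linear functional under arbitrary missing patterns. Polyanskiy and Wu \cite{PW} characterize the risk for a linear functional by convex duality, and \cite{PSW} estimates individual probabilities under erasures. Gupta, Joshi and Ya\u{g}an \cite{GJY} give Cram\'er--Rao bounds and the rate $1/n$ for the squared error of a pmf seen through deterministic channels. Juditsky and Nemirovski \cite{JN} prove that linear estimators are optimal up to logarithmic factors for a class of norms, under Gaussian noise. Compton et al.\ \cite{CLMQZ} determine the worst-case KL risk for a mixture, which in our setting is the output distribution of a channel. Lower bounds for adaptively chosen channels under $l_2$ and $l_1$ loss appear in \cite{BHO,ACLST}. They are tight for communication constraints, where adaptivity does not improve the rate.

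This paper determines the risk for arbitrary known channels under the four divergences considered in \cite{EZ}. The result is non-asymptotic and needs no lower bound on the probabilities. It is tight within a factor $O(\sqrt{\log 2k})$ when the risk is below $c/\log 2k$, under a mild condition on the sample sizes. We do not obtain first-order constants. Two effects appear that are absent from the fixed-alphabet theory. First, in the worst case, samples with missing variables contribute to the risk at a square-root rate, while complete samples contribute at the usual linear rate. Second, choosing the channels adaptively can nearly square the risk, and the full gain can require order $\log\log n$ batches.

Several ingredients are borrowed. Refining a pilot estimate goes back to Le Cam \cite{LC}. Linear estimators obtained from a saddle point and truncated Gaussian priors are used in \cite{JN}, and the van Trees inequality \cite{GL} is applied to channels in \cite{BHO}. A similar $\log\log$ law holds for batched bandits \cite{PRCS}. The main new step is Lemma~\ref{lem:refine}, a refinement inequality that holds for every pilot estimate and has constants independent of the alphabet and the channels.

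\section{Notations \& Preliminaries}
Let $\cX$ be a set of size $k\ge2$. We write $\Delta$ for the set of pmfs on $\cX$, $\Delta^\circ$ for the strictly positive ones, $u$ for the uniform pmf, and $\cT=\{v\in\reals^{\cX}:\sum_xv_x=0\}$. Inequalities between vectors, $\vee$ (maximum) and $\wedge$ (minimum) are coordinatewise. The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive universal constants that may change between occurrences.

\subsection{$f$-divergences}
We use $H^2(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$ and $\chi^2(p\|q)=\sum_x(p_x-q_x)^2/q_x$, and recall that
\begin{equation*}
H^2(p,q)\le\KL(p\|q)\le\chi^2(p\|q).
\end{equation*}
All lower bounds are proved for $H^2$, and all general upper bounds for $\chi^2$. They therefore hold, with constants depending only on $f$, for every $f$-divergence with $aH^2\le D_f\le a'\chi^2$ for some $a,a'>0$. This includes the KL, Le Cam and Jensen--Shannon divergences.

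\subsection{Fixed designs}
Let $W_1,\dots,W_L$ be known channels from $\cX$ to finite sets, and put $(W_jv)(z)=\sum_xW_j(z|x)v_x$. Outputs that never occur are discarded. We assume identifiability: $W_jv=0$ for all $j$ only if $v=0$.

A \emph{design} is a vector $\bn=(n_1,\dots,n_L)$ of positive sample sizes, with total $n$. The estimator $\hat q\in\Delta$ sees $n_j$ samples from $W_jp$ for each $j$, all independent. The minimax risk is
\begin{equation*}
R^f_{\bn}\triangleq\inf_{\hat q}\sup_{p\in\Delta}\E_p\,D_f(p\|\hat q).
\end{equation*}
We write $R^H$ and $R^{\chi^2}$ for the two extreme losses.

For $p\in\Delta^\circ$ the Fisher information is
\begin{equation*}
J(p;\bn)\triangleq\sum_jn_j\sum_z\frac{W_j(z|\cdot)W_j(z|\cdot)^\top}{(W_jp)(z)}.
\end{equation*}
Let $P$ be the orthogonal projection onto $\cT$, and let $\Sigma$ be the pseudoinverse of $PJP$. The Cram\'er--Rao standard deviation of the symbol $x$ is
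\begin{equation}
\sigma_x(p;\bn)\triangleq\sqrt{\Sigma_{xx}}=\max\{v_x:v\in\cT,\ v^\top Jv\le1\}.\label{eq:sigma}
\end{equation}
Our results are stated in terms of
\begin{equation}
\Phi(p;\bn)\triangleq\sum_x\frac{\sigma_x^2}{p_x+\sigma_x},\qquad V(\bn)\triangleq\sup_{p\in\Delta^\circ}\Phi(p;\bn).\label{eq:phi}
\end{equation}
These definitions also make sense for real $n_j>0$.

Classical asymptotics would use $\sum_x\sigma_x^2/p_x$. In the problem of \cite{EZ}, that sum times $f''(1)/2$ is the first-order risk. For noisy channels it can be unbounded in $p$. In \eqref{eq:phi}, a symbol whose probability is below its own standard deviation costs about $\sigma_x$ instead.

\subsection{Adaptive designs}
A \emph{$B$-batch protocol} draws at most $n$ fresh samples in $B$ batches. The size of a batch, and the channel applied to each of its samples, may depend on the outputs of earlier batches and on a random seed. We denote the minimax risk over such protocols and estimators by $R^f_{n,B}$. The case $B=n$ is fully sequential. We set
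\begin{equation*}
\Vad\triangleq\sup_{p\in\Delta^\circ}\inf_w\Phi(p;nw),
\end{equation*}
where $w$ ranges over positive pmfs on $\{1,\dots,L\}$. The \emph{$w$-mixture channel} draws $j\sim w$ and reports $j$ together with the output of $W_j$. Its information in $n$ uses is $J(p;nw)$.

\section{Results}
\subsection{Fixed designs}
\begin{thm}\label{thm:main}
Let $\bn$ be an integer design and $V=V(\bn)$.

(a) We have
\begin{equation*}
R^H_{\bn}\ge c\min\Big\{\frac{V}{\sqrt{\log 2k}},\frac1{\log 2k}\Big\}.
\end{equation*}

(b) If $V\le1$ and $\min_jn_j\ge2\lceil\log_2\log_2 8n\rceil$, then
\begin{equation*}
R^{\chi^2}_{\bn}\le CV.
\end{equation*}
\end{thm}

For $n\ge k$ complete samples, both $V$ and $R^H$ have order $k/n$, so (b) is tight. The other end is attained as well.

\begin{prop}\label{prop:log}
For arbitrarily large $k$ there are channels and designs that satisfy the hypotheses of Theorem~\ref{thm:main}(b), have $V\le1/\sqrt{\log 2k}$, and have $R^H_{\bn}\le CV/\sqrt{\log 2k}$.
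\end{prop}

\subsection{Missing variables}
Let $\cX=\cX_1\times\dots\times\cX_d$ with $k_i=|\cX_i|\ge2$. For each $S\subseteq[d]$, let $n_S\ge0$ samples reveal exactly the variables in $S$. Patterns with $n_S=0$ are omitted from the design, and $m=n_{[d]}>0$ is the number of complete samples. Put
\begin{equation*}
N_T=\sum_{S\supseteq T}n_S,\qquad\nu_T=\prod_{i\in T}(k_i-1).
\end{equation*}

\begin{thm}\label{thm:missing}
Let $\eta$ be the positive root of
\begin{equation}
\eta=\sum_{\emptyset\ne T\subseteq[d]}\frac{\nu_T}{m+\eta N_T}.\label{eq:eta}
\end{equation}
If $\eta\le1$, then $\eta/12\le V(\bn)\le5\eta$.
\end{thm}

Splitting \eqref{eq:eta} according to whether $\eta N_T\le m$ shows that, up to a universal factor, $\eta$ equals
\begin{equation*}
\min_{\cU}\bigg\{\frac1m\sum_{T\in\cU}\nu_T+\Big(\sum_{T\notin\cU}\frac{\nu_T}{N_T}\Big)^{1/2}\bigg\}.
\end{equation*}
Here $T$ ranges over nonempty sets and $\cU$ over families of them. Each interaction $T$ is thus learned either from the complete samples at the linear rate, or from all samples containing it at the square-root rate.

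\begin{corol}\label{cor:mcar}
Suppose each sample reveals an independent random set $S$ of variables, with known law and independent of the values. Let $\pi_T=\PP(S\supseteq T)$, assume $\pi_{[d]}>0$, and put
\begin{equation*}
N(\epsilon)=\sum_{\emptyset\ne T\subseteq[d]}\frac{\nu_T}{\epsilon\,\pi_{[d]}+\epsilon^2\pi_T}.
\end{equation*}
For $\epsilon\le c/\log 2k$, the number of samples needed for minimax risk $\epsilon$ under $H^2$, KL or $\chi^2$ lies between $cN(\epsilon)/\log 2k$ and $CN(\epsilon)$.
\end{corol}

For example, take $d$ bits, each erased independently with probability $1/2$. Using only the complete samples costs order $4^d/\epsilon$. The order of $N(\epsilon)$ is $3^d/\epsilon^2$ for $2^{-d/3}\le\epsilon\le1$, and $4^d/\epsilon$ for $\epsilon\le2^{-d/2}$. The incomplete samples therefore save an exponential factor at inverse polynomial accuracy, and at most a factor $O(d)$ once $\epsilon\le2^{-d/2}$.

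\subsection{Adaptive designs}
\begin{thm}\label{thm:adaptive}
(a) For all $n$ and $B$,
\begin{equation*}
R^H_{n,B}\ge c\min\Big\{\frac{\Vad}{\sqrt{\log 2k}},\frac1{\log 2k}\Big\}.
\end{equation*}

(b) If $\Vad\le1$ and $1\le B\le n/2$, then
\begin{equation*}
R^{\chi^2}_{n,B}\le C\,(\Vad)^{1-2^{-B}}.
\end{equation*}
The right-hand side is at most $2C\Vad$ if $B\ge\log_2\log_2 8n$.
\end{thm}

To show that the exponent is optimal, let $\cX=\{0,1,\dots,K\}$. For each nonempty $A\subseteq\{1,\dots,K\}$ define a channel $W_A$ as follows. If $x\notin A$, it outputs $\perp$. If $x\in A$, it outputs $x$ with probability $1/2$, and otherwise a uniform element of $A$.

\begin{thm}\label{thm:rounds}
For the channels $W_A$ and $n=K^2$, $K\ge2$, we have $\Vad\le C(\log K)/K$. If $K\ge128(B+2)^4$, then
\begin{equation*}
R^H_{n,B}\ge\frac{K^{-(1-2^{-B})}}{1024\,(B+2)^5}.
\end{equation*}
\end{thm}

For this family and each fixed $B$, the risk is therefore $K^{-(1-2^{-B})+o(1)}$. Every additional batch improves the exponent. Reaching the sequential risk within a polylogarithmic factor takes $(1+o(1))\log_2\log n$ batches.

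\section{Proofs for Theorems}
The proofs use Lemmas~\ref{lem:basic}--\ref{lem:prior} of Section~\ref{sec:supp}. The proof for Proposition~\ref{prop:log} is in the appendix.

\subsection{Fixed designs}
\begin{IEEEproof}[Proof for Theorem~\ref{thm:main}]
Part (a) follows from Lemma~\ref{lem:prior} by taking the supremum over $q$.

For (b), we show that $R^{\chi^2}_{\bn}\le CV^{1-2^{-B}}$ whenever $1\le B\le\min_jn_j/2$. Form disjoint batches, numbered backwards $i=B,\dots,1$. Batch $i$ has $\lceil2^{-i-1}n_j\rceil$ samples from channel $j$, so at most $n_j/2+B\le n_j$ are used. Put $\gamma_i=V^{-2^{i-B}}\ge1$, so that $\gamma_i=\gamma_{i-1}^2$, and
\begin{equation}
t_i=\frac1{12\gamma_{i-1}},\qquad b_i=\frac{20\cdot2^iV}{t_i}.\label{eq:schedule}
\end{equation}
Start from $q_B=u$. Obtain $q_{i-1}$ by applying Lemma~\ref{lem:refine}(b) to batch $i$, with pilot $q_i$ and parameters $t_i,b_i$. Its hypothesis holds because Lemma~\ref{lem:refine}(a) and Lemma~\ref{lem:basic}(i) give $\sup_pM(p)\le\frac{33}{8t_i}2^{i+1}V<b_i$.

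We claim that $\E H^2(p,q_i)\le960\cdot2^iV\gamma_i$ for every $p\in\Delta$. For $i=B$ this holds since $V\gamma_B=1$ and $H^2\le2$. If it holds for $i$, then
\begin{align}
\E\KL(p\|q_{i-1})&\le b_i+3t_i\,\E H^2(p,q_i)\label{eq:rec1}\\
&\le(240+240)\,2^iV\gamma_{i-1}.\label{eq:rec2}
\end{align}
In \eqref{eq:rec1} we condition on $q_i$, which is independent of batch $i$. Since $H^2\le\KL$, \eqref{eq:rec2} proves the claim for $i-1$.

In the last step we use the $\chi^2$ bound of Lemma~\ref{lem:refine}(b). As $b_1=480V\gamma_0\le480$,
\begin{equation*}
\E\chi^2(p\|q_0)\le(2+b_1)\,960V\gamma_0\le CV^{1-2^{-B}}.
\end{equation*}
Finally $V\ge1/(2n)$ by Lemma~\ref{lem:basic}(iii), so $\gamma_0\le2$ for $B=\lceil\log_2\log_2 8n\rceil$.
\end{IEEEproof}

\subsection{Missing variables}
\begin{IEEEproof}[Proof for Theorem~\ref{thm:missing}]
We use the ANOVA decomposition of $\reals^{\cX}$, as \cite{Ber} does at product distributions. Let $P_S$ average uniformly over the variables outside $S$. Then $P_S=\sum_{T\subseteq S}\Pi_T$, where the $\Pi_T$ are mutually orthogonal projections with all diagonal entries $\nu_T/k$, and $\Pi_\emptyset=I-P$. At $p=u$, one sample of pattern $S$ has information $kP_S$.

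\emph{Lower bound.} Choose $\phi_i:\cX_i\to\{\pm1\}$ with uniform mean at most $1/3$ in absolute value, and let $\phi(x)=\prod_i\phi_i(x_i)$. The pmf $p^0=u(1+\phi)/(1+\E_u\phi)$ vanishes on at least $k/3$ symbols. For $S\ne[d]$ we have $|P_S\phi|\le1/3$, so the $S$-marginal of $p^0$ is at least half of the uniform one. The same holds for $q=(1-\eta/2)p^0+(\eta/2)u$, and $q\ge\eta u/2$. Hence
\begin{equation*}
J(q;\bn)\preceq2k\sum_T\Big(\frac m\eta+N_T\Big)\Pi_T.
\end{equation*}
Inverting on $\cT$ and using \eqref{eq:eta} gives $\sigma_x^2(q)\ge\eta^2/(2k^2)$ for every $x$. Where $p^0$ vanishes we have $\sigma_x\ge q_x=\eta/(2k)$, so the symbol contributes at least $\eta/(4k)$ to $\Phi$. Thus $V\ge\eta/12$.

\emph{Upper bound.} Fix $p\in\Delta^\circ$, and let $\mu=(p+\eta u)/(1+\eta)$ and $D=\mathrm{diag}(\mu)$. Write $J(\mu;\bn)=mD^{-1}+J'(\mu)$, where $J'$ comes from the incomplete samples. Then
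\begin{align}
\Phi(p;\bn)-\eta&\le\sum_x\frac{\sigma_x^2(p)}{p_x+\eta/k}\le\sum_x\frac{\sigma_x^2(\mu)}{\mu_x}\label{eq:m1}\\
&\le\tr\big(mI+D^{1/2}J'(\mu)D^{1/2}\big)^{-1}\label{eq:m2}\\
&\le\tr\big(mI+\tfrac\eta{2k}J'(\mu)\big)^{-1}\label{eq:m3}\\
&\le\tr\big(mI+\tfrac\eta{2k}J'(u)\big)^{-1}\label{eq:m4}\\
&=\sum_{T\subseteq[d]}\frac{\nu_T}{m+\frac\eta2(N_T-m)}\le4\eta.\label{eq:m5}
\end{align}
In \eqref{eq:m1}, the symbols with $\sigma_x\le\eta/k$ contribute at most $\eta$ in total. The second inequality there holds because $p\le(1+\eta)\mu$ implies $\sigma_x^2(p)\le(1+\eta)\sigma_x^2(\mu)$. In \eqref{eq:m2} we drop the constraint $v\in\cT$ from \eqref{eq:sigma}. For \eqref{eq:m3}, the matrix $D^{1/2}J'D^{1/2}$ has the same eigenvalues as $J'^{1/2}DJ'^{1/2}\succeq\frac\eta{2k}J'$.

The trace in \eqref{eq:m3} is concave in $\mu\in\Delta^\circ$ by \eqref{eq:dual} below. It is also invariant under permutations of each $\cX_i$, and averaging over these gives \eqref{eq:m4}. In \eqref{eq:m5}, each denominator is at least $(m+\eta N_T)/2$, and the term $T=\emptyset$ is at most the term $T=\{1\}$.
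\end{IEEEproof}

\begin{IEEEproof}[Proof for Corollary~\ref{cor:mcar}]
The data are $n$ uses of one mixture channel. Its information is that of the design with $m=n\pi_{[d]}$ and $N_T=n\pi_T$, so \eqref{eq:eta} reads $n=N(\eta)$. The function $N$ is decreasing, $N(1)\ge1/2$, and $N(a\epsilon)\ge N(\epsilon)/a^2$ for $a\ge1$.

With one channel, the sample size condition of Theorem~\ref{thm:main}(b) holds for $n\ge6$. So $n\ge6\vee N(\epsilon/C)$ gives risk at most $\epsilon$. Conversely, let $\eta_0=C\epsilon\sqrt{\log 2k}\le1$. If $n\le N(\eta_0)$, then $V\ge\eta_0/12$ by Theorem~\ref{thm:missing} and monotonicity in the sample size. For $C$ large and $c$ small, Theorem~\ref{thm:main}(a) then gives risk greater than $\epsilon$.
\end{IEEEproof}

\subsection{Adaptive designs}
\begin{IEEEproof}[Proof for Theorem~\ref{thm:adaptive}]
Let $\bar w$ be the uniform pmf on $\{1,\dots,L\}$.

(a) Fix a protocol and $q\in\Delta^\circ$. By adding unused samples we may assume that it draws exactly $n$. For a pmf $w$ on $\{1,\dots,L\}$, take the prior of Lemma~\ref{lem:prior} for the design $n(w+\bar w)$. Let $n\Psi_j(w)$ be the expected number of uses of $W_j$ under this prior.

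For fixed $p$ the expected number of uses is a polynomial in $p$. Hence $\Psi$ is a continuous map of the simplex into itself, and it has a fixed point $w$ by Brouwer's theorem. At this point the hypothesis of Lemma~\ref{lem:prior} holds. By Lemma~\ref{lem:basic}(i),
\begin{equation*}
\Phi(q;n(w+\bar w))\ge\tfrac12\Phi\big(q;n\tfrac{w+\bar w}2\big)\ge\tfrac12\inf_{w'}\Phi(q;nw').
\end{equation*}
Taking the supremum over $q$ proves (a).

(b) We repeat the proof for Theorem~\ref{thm:main}(b), with $V=\Vad$ in \eqref{eq:schedule} and batch sizes $n'_i=\lceil2^{-i-1}n\rceil$. It suffices to find, given $q_i$, a mixture channel that satisfies the hypothesis of Lemma~\ref{lem:refine}(b).

Let $M(p,w)$ be the function \eqref{eq:M} for the design $n'_iw$, pilot $q_i$ and parameter $t_i$. The function $\psi_x(s)$ in \eqref{eq:psi} is nondecreasing, convex in $s$, and concave in $s^2$. By Lemma~\ref{lem:basic}(ii), $M$ is therefore concave in $p$ and convex in $w$. On the compact set of pmfs $w\ge\bar w/2$, Theorem~\ref{thm:sion} gives
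\begin{align}
\min_w\sup_{p\in\Delta^\circ}M(p,w)&=\sup_{p\in\Delta^\circ}\min_wM(p,w)\nonumber\\
&\le\frac{33}{8t_i}\,2^{i+2}\,\Vad<b_i.\label{eq:ad}
\end{align}
In \eqref{eq:ad} we replace an arbitrary $w$ by $(w+\bar w)/2$ and use Lemmas~\ref{lem:refine}(a) and \ref{lem:basic}(i). Batch $i$ uses the mixture channel of a minimizing $w$. The last sentence of the theorem follows from Lemma~\ref{lem:basic}(iii).
\end{IEEEproof}

\begin{IEEEproof}[Proof for Theorem~\ref{thm:rounds}]
For $x\in A$, the output $x$ of $W_A$ has probability $\frac12(p_x+p(A)/|A|)$.

\emph{The bound on $\Vad$.} Fix $p\in\Delta^\circ$. Let $i_*=\lceil\log_2n\rceil$ and $A_i=\{x\ge1:p_x\le2^{-i}\}$ for $0\le i\le i_*$. Give each nonempty $A_i$ weight at least $1/(2i_*+2)$, and put $\lambda=10(i_*+1)/n$.

For $x\in A=A_i$, the function $g=2\cdot1_{\{x\}}-1_A/|A|$ satisfies $\sum_zg(z)(W_Av)(z)=v_x$ and $\E_pg^2\le5\cdot2^{-i}$. By Cauchy--Schwarz in \eqref{eq:sigma}, $\sigma_x^2\le\lambda2^{-i}$. The largest such $i$ gives $\sigma_x^2\le\lambda(2p_x\vee\lambda)$. In the same way, $g=1_{\{\perp\}}$ on $W_{A_0}$ gives $\sigma_0^2\le\lambda p_0$. Each term of $\Phi$ is thus at most $2\lambda$, and $\Vad\le2\lambda(K+1)$.

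\emph{The prior.} Put $\Lambda=B+2$ and
\begin{equation*}
\alpha=\frac1{4\Lambda},\qquad\tau=\frac{\Lambda K}\alpha,\qquad\epsilon=\frac{\alpha^2}{2\tau}=\frac1{128\Lambda^4K}.
\end{equation*}
Let $a_j=\epsilon^{1-2^{-j}}/(2K)$ for $0\le j\le B$. The hypothesis on $K$ gives $\sqrt\epsilon\ge1/K$, so
\begin{equation}
Ka_{j+1}^2/a_j=\epsilon/2,\qquad Ka_{j+1}\ge a_j.\label{eq:levels}
\end{equation}
Draw $p_1,\dots,p_K$ independently and uniformly from the $\Lambda$ values $a_0,\dots,a_B,0$. The remaining mass $p_0$ is at least $1/2$. To bound the Bayes risk we may fix the seed of the protocol.

For $x\ge1$, let $\mathcal F_{x,j}$ be generated by the first $j$ batches and by $(p_y)_{y\ne0,x}$. Let $\delta_{x,j}$ be the total variation distance on $\mathcal F_{x,j}$ between the conditional laws given $p_x=a_j$ and given $p_x=0$. Let $\bar\delta_j$ be its average over $x$. Clearly $\bar\delta_0=0$. We show that
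\begin{equation}
\bar\delta_{j+1}\le\bar\delta_j+2\alpha\qquad(0\le j<B).\label{eq:elim}
\end{equation}

\emph{Proof of \eqref{eq:elim}.} Let $A^{(i)}$ be the set used for sample $i$. Summing over the samples in the first $j+1$ batches, put
\begin{equation*}
Q_x=\sum_i\frac{a_j\,1\{x\in A^{(i)}\}}{a_j+p(A^{(i)}\setminus\{x\})}.
\end{equation*}
This variable is $\mathcal F_{x,j}$-measurable, since the sets of batch $j+1$ are determined by the earlier batches. When $p_x=a_j$, each nonzero summand equals $p_x/p(A^{(i)})$. Hence $\sum_x1\{p_x=a_j\}Q_x\le n$, and the average over $x$ of $\E[Q_x\mid p_x=a_j]$ is at most $\Lambda K$. Markov's inequality and the definition of $\delta_{x,j}$ give
\begin{equation}
\frac1K\sum_x\PP(Q_x>\tau\mid p_x=0)\le\alpha+\bar\delta_j.\label{eq:Q}
\end{equation}

Now compare $p_x=0$ with $p_x=a\triangleq a_{j+1}$, keeping $(p_y)_{y\ne0,x}$ fixed. If $x\notin A$, the output laws of $W_A$ agree. If $x\in A$, put $h=p(A\setminus\{x\})$. The $\chi^2$ divergence of the first law from the second, and hence the KL divergence, is at most
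\begin{align}
\frac{2Ka^2}{Ka+h}+\frac{a^2}{2(a+h)}+2a^2&\le\frac{5Ka^2}{Ka+h}\label{eq:one1}\\
&\le\frac{5\epsilon}2\cdot\frac{a_j}{a_j+h}.\label{eq:one2}
\end{align}
The three terms come from the output $x$, the other outputs in $A$, and $\perp$. In \eqref{eq:one1} we use $Ka+h\le1$, and in \eqref{eq:one2} we use \eqref{eq:levels}.

Stop the transcript of the first $j+1$ batches just before any sample that would take the running sum $Q_x$ above $\tau$. By the chain rule and \eqref{eq:one2}, the stopped laws have KL divergence at most $5\epsilon\tau/2\le2\alpha^2$. By Pinsker's inequality their total variation distance is at most $\alpha$. No stopping occurs on $\{Q_x\le\tau\}$, so $\delta_{x,j+1}\le\alpha+\PP(Q_x>\tau\mid p_x=0)$. Together with \eqref{eq:Q} this proves \eqref{eq:elim}.

\emph{The risk.} By \eqref{eq:elim}, $\bar\delta_B\le1/2$. Every $y\ge0$ satisfies $y+(\sqrt y-\sqrt{a_B})^2\ge a_B/2$. The Bayes risk is therefore at least
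\begin{equation*}
\sum_{x=1}^K\frac{a_B}{2\Lambda}(1-\delta_{x,B})\ge\frac{\epsilon^{1-2^{-B}}}{8\Lambda}\ge\frac{K^{-(1-2^{-B})}}{1024\Lambda^5}.
\end{equation*}
\end{IEEEproof}

\section{Supplementary Results}\label{sec:supp}
We use the weighted least squares identity. If the vectors $a_i$ span a Euclidean space containing $y$, and $\ell_i>0$, then
\begin{equation}
y^\top\Big(\sum_i\frac{a_ia_i^\top}{\ell_i}\Big)^{-1}y=\min_{g:\,\sum_ig_ia_i=y}\ \sum_i\ell_ig_i^2.\label{eq:dual}
\end{equation}
In particular, the left-hand side is concave in $(\ell_i)$.

For an integer design, let $Z_{ji}$ be the $i$th output of channel $j$. A \emph{linear unbiased estimator} is a statistic $U=\sum_{j,i}g_j(Z_{ji})\in\reals^{\cX}$ with $\E_pU=p$ for all $p\in\Delta$.

\begin{lemma}\label{lem:basic}
Let $p\in\Delta^\circ$.

(i) If $\bn'\ge a\bn$ with $0<a\le1$, then $\Phi(p;\bn')\le\Phi(p;\bn)/a$.

(ii) $\sigma_x^2$ is concave in $p$, and $\sigma_x$ is convex in $\bn$.

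(iii) If $n\ge1$, then $\Phi(u;\bn)\ge1/(2n)$.

(iv) For an integer design, some linear unbiased estimator has $\Var_pU_x=\sigma_x^2(p)$ for all $x$.
\end{lemma}
\begin{IEEEproof}
(i) By \eqref{eq:sigma}, $\sigma_x(p;\bn')\le\sigma_x(p;\bn)/\sqrt a$, and $s^2/(p_x+s)$ increases with $s$.

(ii) For the first claim, apply \eqref{eq:dual} in $\cT$ to the vectors $PW_j(z|\cdot)$ with weights $(W_jp)(z)/n_j$. For the second, $\sigma_x^{-2}=\min\{v^\top Jv:v\in\cT,v_x=1\}$ is positive and concave in $\bn$.

(iii) Cauchy--Schwarz gives $J(u;\bn)\preceq nkI$. Hence $\sigma_x^2\ge(1-1/k)/(nk)\ge1/(nk^2)$, and the claim follows from \eqref{eq:phi}.

(iv) Take $U=p+\Sigma\sum_{j,i}W_j(Z_{ji}|\cdot)/(W_jp)(Z_{ji})$. Under $p'$ the sum has mean $n\mathbf1+J(p'-p)$. Since $\Sigma\mathbf1=0$ and $\Sigma Jv=v$ on $\cT$, the mean of $U$ is $p'$. Its covariance under $p$ is $\Sigma J\Sigma=\Sigma$.
\end{IEEEproof}

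For Lemma~\ref{lem:refine}, fix a design, a pilot $q\in\Delta$ and $0<t\le1/2$. For $s\ge0$ and $p\in\Delta^\circ$ define
\begin{align}
\psi_x(s)&\triangleq\inf_{\beta>0}\Big\{\frac{s^2}{tq_x+\beta}+\beta\Big\},\label{eq:psi}\\
M(p)&\triangleq\sum_x\psi_x(\sigma_x(p))-tH^2(p,q).\label{eq:M}
\end{align}
The function $\Phi$ need not be concave in $p$. The function $M$ is concave, which allows the use of a minimax theorem.

\begin{lemma}\label{lem:refine}
(a) $M(p)\le\frac{33}{8t}\Phi(p;\bn)$ for all $p\in\Delta^\circ$.

(b) Suppose the design is integer and $b>\sup_{p\in\Delta^\circ}M(p)$. Then there is an estimator $\hat q$ such that, for all $p\in\Delta$,
\begin{align*}
\E_p\KL(p\|\hat q)&\le b+3tH^2(p,q),\\
\E_p\chi^2(p\|\hat q)&\le(2+b)\big(b+3tH^2(p,q)\big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
For $y,z\ge0$ and $0<t\le1/2$ we have
\begin{equation}
(ty-z)_+\le2t(\sqrt y-\sqrt z)^2,\label{eq:elem}
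\end{equation}
because $t(\sqrt y-\sqrt z)^2-(1-t)(ty-z)=(t\sqrt y-\sqrt z)^2$.

(a) In \eqref{eq:psi}, let $\beta$ decrease to $\beta_x=t\big(\frac12(p_x\vee\sigma_x)-q_x\big)_+$. Then $tq_x+\beta_x\ge t(p_x+\sigma_x)/4$. Using \eqref{eq:elem} with parameter $1/2$,
\begin{align*}
\beta_x&\le t(p_x/2-q_x)_++\tfrac t2(\sigma_x-p_x)_+\\
&\le t(\sqrt{p_x}-\sqrt{q_x})^2+\frac t2\cdot\frac{\sigma_x^2}{p_x+\sigma_x}.
\end{align*}
Summing gives $M(p)\le(4/t+t/2)\Phi\le\frac{33}{8t}\Phi$.

(b) For a linear unbiased estimator $U$, a vector $\beta>0$ and $p\in\Delta$, put
\begin{equation*}
F(U,\beta;p)=\sum_x\Big(\frac{\Var_pU_x}{tq_x+\beta_x}+\beta_x\Big)-tH^2(p,q).
\end{equation*}
This function is continuous. It is jointly convex in $(U,\beta)$, since each ratio is a nonnegative quadratic form over a positive affine function. It is concave in $p$, since $\Var_pU_x$ is concave and $H^2(\cdot,q)$ is convex.

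By Lemma~\ref{lem:basic}(iv), $\inf_{U,\beta}F\le M(p)$ on $\Delta^\circ$. This infimum is finite and concave on $\Delta$, so its suprema over $\Delta$ and $\Delta^\circ$ agree. By Theorem~\ref{thm:sion}, there is one pair $(U,\beta)$ with $F(U,\beta;p)\le b$ for all $p\in\Delta$. Taking $p=q$ shows that $\|\beta\|_1\le b$.

Let $\phi=tq+\beta$. Let $\tilde p$ be the projection of $U$ onto $\Delta$ in the norm $(\sum_xv_x^2/\phi_x)^{1/2}$. Define
\begin{equation*}
\mu=\tilde p\vee\phi,\qquad Z=\|\mu\|_1\le2+b,\qquad\hat q=\mu/Z.
\end{equation*}
For each $x$,
\begin{equation}
\frac{(p_x-\mu_x)^2}{\mu_x}\le\frac{(p_x-\tilde p_x)^2}{\phi_x}+(\phi_x-p_x)_+.\label{eq:floor}
\end{equation}
Indeed, if $\tilde p_x\ge\phi_x$ or $p_x\ge\phi_x$, then $|p_x-\mu_x|\le|p_x-\tilde p_x|$ and the first term suffices. Otherwise $\mu_x=\phi_x>p_x$ and the second term suffices.

Let $Q=\sum_x(p_x-\mu_x)^2/\mu_x$. The projection does not increase the distance to $p$, and $(\phi_x-p_x)_+\le\beta_x+(tq_x-p_x)_+$. So \eqref{eq:floor} and \eqref{eq:elem} give
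\begin{equation*}
\E_pQ\le F(U,\beta;p)+3tH^2(p,q)\le b+3tH^2(p,q).
\end{equation*}
Finally $\sum_xp_x^2/\mu_x=Q+2-Z$. With $\log y\le y-1$ we obtain
\begin{align*}
\KL(p\|\hat q)&=\sum_xp_x\log\frac{p_x}{\mu_x}+\log Z\le Q,\\
\chi^2(p\|\hat q)&=ZQ-(Z-1)^2\le(2+b)Q.
\end{align*}
\end{IEEEproof}

\begin{lemma}\label{lem:prior}
For each $q\in\Delta^\circ$ and each real design $\bn$ there is a prior on $\Delta$, weakly continuous in $\bn$, with the following property. Suppose that under this prior a protocol uses each $W_j$ at most $n_j$ times in expectation. Then its Bayes risk under $H^2$ is at least
\begin{equation*}
c\min\Big\{\frac{\Phi(q;\bn)}{\sqrt{\log 2k}},\frac1{\log 2k}\Big\}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Evaluate $\Sigma$ and $\sigma$ at $(q,\bn)$, and put
\begin{equation*}
r=1+\sqrt{2\log4k},\qquad\theta=1\wedge\frac1{4r\|\sigma\|_1}.
\end{equation*}
Let $s=\theta\sigma$ and $\Gamma=\theta\Sigma^{1/2}$. Row $x$ of $\Gamma$ has norm $s_x>0$. For $g\in\reals^{\cX}$ define
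\begin{align*}
p(g)&=(1-2r\|s\|_1)q+2rs+\Gamma g,\\
\zeta(g)&=1\wedge\big(r-\max_x|(\Gamma g)_x|/s_x\big)_+.
\end{align*}
Where $\zeta>0$, $p(g)$ is a pmf with $q/2\le p(g)\le q+3rs$. Let $g$ have density $\pi$ proportional to $\zeta^2$ times the standard Gaussian density. The prior is the law of $p(g)$. It is weakly continuous in $\bn$ by dominated convergence.

Let $G$ be standard Gaussian. A union bound gives $\PP(\zeta(G)=1)\ge1/2$, and $\zeta$ is $1$-Lipschitz. So for any unit vector $e$,
\begin{equation*}
\E_\pi(\partial_e\log\pi)^2\le2\,\E\big(2\partial_e\zeta(G)-\langle G,e\rangle\zeta(G)\big)^2\le18.
\end{equation*}
Fix $x$, and let $e$ be row $x$ of $\Gamma$ divided by $s_x$. Then $v=\partial_ep=\Gamma e$ lies in $\cT$, with $v_x=s_x$ and $v^\top J(q;\bn)v=\theta^2\le1$.

Given the seed, the likelihood of the transcript is $\ell=\prod_i(W_{j_i}p)(Z_i)$, where $j_i$ is the channel used for sample $i$. The score $\partial_e\log\ell$ is a sum of martingale differences. Since $p\ge q/2$, the hypothesis on the expected numbers of uses gives $\E(\partial_e\log\ell)^2\le2v^\top J(q;\bn)v\le2$.

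Let $y=\hat q_x\wedge(q_x+3rs_x)$. Replacing $\hat q_x$ by $y$ does not increase the loss at $x$. Integration by parts, as in the van Trees inequality \cite{GL}, gives
\begin{equation*}
s_x=\E\big[(y-p_x)\,\partial_e\log(\pi\ell)\big]\le\sqrt{20\,\E(y-p_x)^2},
\end{equation*}
where we use that the two scores are orthogonal. Both $y$ and $p_x$ are at most $q_x+3rs_x$, so
\begin{equation}
\E H^2(p,\hat q)\ge\frac1{80}\sum_x\frac{s_x^2}{q_x+3rs_x}.\label{eq:bayes}
\end{equation}
If $\theta=1$, the sum in \eqref{eq:bayes} is at least $\Phi(q;\bn)/(3r)$. Otherwise $\|s\|_1=1/(4r)$, and by Cauchy--Schwarz the sum is at least $\|s\|_1^2/(1+3r\|s\|_1)=1/(28r^2)$.
\end{IEEEproof}

\section{Conclusion}
For arbitrary known channels, a truncated Cram\'er--Rao bound determines the minimax risk under the Hellinger, Le Cam, KL and $\chi^2$ divergences within a factor $O(\sqrt{\log 2k})$. This holds when the risk is below $c/\log 2k$ and no channel has very few samples. The bound yields a formula for the value of samples with missing variables, and the optimal general trade-off between risk and the number of adaptive batches. Three questions remain open: a characterization at constant risk, the exact logarithmic factor for a given missing pattern, and whether that factor is also needed for KL and $\chi^2$.

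\appendices
\section{Supplementary Results (Cont'd)}
\begin{thm}[\cite{Sion}]\label{thm:sion}
Let $Y,Z$ be convex subsets of Euclidean spaces, at least one of them compact. If $F:Y\times Z\to\reals$ is continuous, convex in $y$ and concave in $z$, then $\inf_y\sup_zF=\sup_z\inf_yF$.
\end{thm}

\begin{thm}[\cite{Hof}]\label{thm:hoffman}
For every matrix $A$ there is a constant $C_A$ such that, whenever $\{y:Ay\le b\}$ is nonempty, its distance from any point $y_0$ is at most $C_A|(Ay_0-b)_+|$.
\end{thm}

\section{Omitted Proofs}
\begin{IEEEproof}[Proof for Proposition~\ref{prop:log}]
\emph{The alphabet.} Let $G$ be standard Gaussian in $\reals^d$. Round its coordinates independently and without bias to adjacent integers, obtaining $\bar G$. Let $\lambda$ be the law of $X=\bar G\,1\{|G|\le2\sqrt d\}$, and let $\cX$ be its support.

The set $\cX$ contains $0$ and consists of lattice points of norm at most $3\sqrt d$. So $\log 2k\le Cd$, while $k\to\infty$ with $d$. The law $\lambda$ is invariant under sign changes and permutations of the coordinates, and $\E\langle\bar G,v\rangle^2\le\frac54|v|^2$. Since $\PP(|G|>2\sqrt d)\le1/4$, the number $\kappa=\E|X_1|$ satisfies $1/4\le\sqrt{2/\pi}-1/2\le\kappa\le2$. Put $\xi_v(x)=\lambda(x)\langle x,v\rangle$ and $\mathcal E=\{\xi_v:v\in\reals^d\}\subseteq\cT$.

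\emph{The design.} A function $h:\cX\to[-1,1]$ defines the binary channel $W(\pm1|x)=(1\pm h(x))/2$. The first group of channels uses a basis of $\mathcal E^\perp$, with $m^4$ samples each. The second group uses $h_i(x)=\frac12\sgn x_i$ for $i\le d$, with $m$ samples each. Since $\langle h_i,\xi_v\rangle=\kappa v_i/2$, the design is identifiable. For fixed $d$ we have $V\to0$ as $m\to\infty$, so all the hypotheses hold for large $m$.

The first group carries no information along $\mathcal E$, and the second has output probabilities at least $1/4$. Hence $\xi_v^\top J\xi_v\le2m|v|^2$ and $\sigma_x\ge\lambda(x)|x|/\sqrt{2m}$. Letting $p$ tend to the point mass at $0$ gives
\begin{equation*}
V\ge\E|X|/\sqrt{2m}\ge c\sqrt{d/m}.
\end{equation*}
It remains to show that $R^H_{\bn}\le C/\sqrt m$ for large $m$.

\emph{The estimator.} Suppose first that $(p+\mathcal E)\cap\Delta$ is known. Choose its member whose vector of second-group means is closest to the empirical one. This member is $p+\xi_{\hat v}$, where $\hat v$ is the Euclidean projection of a noise vector $Y$ onto the compact convex set $\cK=\{v:p+\xi_v\ge0\}\ni0$. We may assume $\cK\ne\{0\}$.

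The coordinates of $Y$ are independent averages of $m$ independent centered variables bounded by $16$. Each such variable is dominated in convex order by $16$ times a random sign, and hence by a centered Gaussian of standard deviation $16\sqrt{\pi/2}$. Replacing the summands one at a time gives
\begin{equation}
\E\varphi(Y)\le\E\varphi(\tau G),\qquad\tau=16\sqrt{\pi/(2m)},\label{eq:cx}
\end{equation}
for every convex $\varphi$.

As in \cite{Cha}, we use the local width
\begin{equation*}
s_\rho(y)=\max_{v\in\cK,\,|v|\le\rho}\langle y,v\rangle,\qquad\omega(\rho)=\E s_\rho(G).
\end{equation*}
The definition of $\cK$ gives $p_x\ge\lambda(x)s_\rho(-x)$. If $v^*$ attains $s_\rho(-G)$, then
\begin{equation*}
s_\rho(-\bar G)\ge s_\rho(-G)+\langle G-\bar G,v^*\rangle.
\end{equation*}
The right-hand side has mean $\omega(\rho)$. Its variance is at most $\rho^2+\rho^2/4$, by the Gaussian Poincar\'e inequality and the unbiased rounding. So $s_\rho(-\bar G)<\omega(\rho)/2$ has probability at most $5\rho^2/\omega(\rho)^2$. For $v\in\cK$ with $|v|=\rho>0$ we obtain
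\begin{align}
H^2(p,p+\xi_v)&\le\E\min\Big\{\frac{\langle\bar G,v\rangle^2}{s_\rho(-\bar G)},|\langle\bar G,v\rangle|\Big\}\nonumber\\
&\le5\rho^2/\omega(\rho).\label{eq:width}
\end{align}
In \eqref{eq:width} we use the second term and Cauchy--Schwarz on that event, and the first term on its complement.

The function $\omega$ is nondecreasing and $\omega(\rho)/\rho$ is nonincreasing. So $\rho^2/\omega(\rho)$ increases continuously from $0$ to $\infty$, and equals $\tau$ at some $\rho_*$. If $|\hat v|\le\rho_*$, the loss is at most $5\tau$. Otherwise
\begin{equation*}
|\hat v|^2\le\langle Y,\hat v\rangle\le(|\hat v|/\rho_*)\,s_{\rho_*}(Y),
\end{equation*}
and \eqref{eq:width} bounds the loss by $5s_{\rho_*}(Y)^2/(\tau\,\omega(\rho_*)^2)$.

Let $a$ be the Lipschitz constant of $s_{\rho_*}$. Since $0\in\cK$, we have $\omega(\rho_*)\ge a/\sqrt{2\pi}$. By \eqref{eq:cx} and the Poincar\'e inequality,
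\begin{equation*}
\E s_{\rho_*}(Y)^2\le\tau^2(1+2\pi)\,\omega(\rho_*)^2.
\end{equation*}
The risk is therefore at most $C\tau$.

\emph{Removing the assumption.} Let $\tilde p\in\Delta$ best match the empirical means of the first group, and run the estimator on $(\tilde p+\mathcal E)\cap\Delta$. By Theorem~\ref{thm:hoffman}, this set contains a point $p'$, depending only on $p$ and the first group, with $\E\|p'-p\|_1\le C_d/m^2$. Here $C_d$ depends only on $d$.

Given the first group, the law of the second is within $md\|p'-p\|_1$ in total variation of its law under $p'$. Also $H^2(p,\hat q)\le2H^2(p',\hat q)+2\|p'-p\|_1$. The risk is thus at most $C\tau+CdC_d/m$, which is at most $C/\sqrt m$ for large $m$.
\end{IEEEproof}

\end{document}
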